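# A SHORT PROOF OF ŠUBERT'S THEOREM ON REPETITIVE PLAY OF AN UNKNOWN GAME AGAINST NATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player with finitely many strategies faces a sequence of Nature's moves fixed in advance and observes only his own random losses. Šubert's rule tests a random strategy with probability $p_n$ and otherwise follows the strategy with the best test record. Šubert proved that the difference between the average loss and the minimum functional tends to zero in probability, uniformly in Nature's sequence. He assumed $p_n\downarrow0$, $np_n\uparrow\infty$, and losses with nonnegative means and uniformly bounded third moments. We give a short, self-contained proof for the same rule, in which a telescoping sum of characteristic functions replaces normal approximation and truncation. It needs only $p_n\to0$, $np_n\to\infty$, and uniformly bounded second moments.

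## Chapter I. INTRODUCTION

Suppose that a game is played repeatedly against Nature, who chooses all her moves before play begins. The player would like his average loss to approach that of the best single strategy against those moves. Blackwell [3] and Hannan [6] showed how to do at least this well when the game is known and Nature's past moves are revealed. Šubert [9] considered a player who

1. knows only his own finite set of strategies, and
2. learns after each play only the random loss he has incurred.

Šubert's rule is easy to describe. Occasional test plays supply unbiased estimates of the accumulated losses, up to a common shift. At all other plays the player uses a *leader*, that is, a strategy whose estimate is smallest. The main theorem of [9], Theorem 1, states that the difference between his average loss and the goal tends to zero in probability, uniformly in Nature's sequence.

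A standard example shows where the difficulty lies. Let there be two strategies, with successive loss vectors

$$(\tfrac12,0),\ (0,1),\ (1,0),\ (0,1),\ (1,0),\ \dots$$

A player who knew the accumulated losses exactly and followed the leader would lose 1 at every play after the first. Either fixed strategy loses about $1/2$ per play. Thus it is not enough for the estimates to be accurate. They must also be noisy enough to prevent frequent changes of the lead.

Šubert establishes this by the Berry–Esseen theorem. His argument needs a lower bound on variances, an upper bound on third moments, and a truncation at an optimized level. Six lemmas precede separate estimates of the average loss from above and from below.

We know of no other proof for this rule. Later work on the problem, notably that of Auer, Cesa-Bianchi, Freund and Schapire [1], bounds from above the loss of different rules based on exponential weights. It does not yield Šubert's theorem. Closer in spirit are Devroye, Lugosi and Neu [4], who follow a leader perturbed by random walks, and especially Li and Tewari [8], who follow the leader of a random sample of past plays. Both papers assume bounded, fully observed losses. Li and Tewari control changes of the lead by sorting the plays into scales and applying the Erdős–Littlewood–Offord theorem on each scale.

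The proof below never estimates the probability that the lead changes at a given play. It bounds the *total cost* of the changes by a sum that telescopes. Apart from basic properties of expectations, it uses only the integral $\int_{-\infty}^{\infty}(1-\cos t)\,t^{-2}\,dt=\pi$.

Several ingredients are borrowed. Comparing the leader's loss with the increment of the minimum goes back to Hannan [6]; see also [7]. A reduction to pairs of strategies appears in both [8] and [9]. The expression of absolute moments through characteristic functions is classical (see von Bahr and Esseen [2]), as is symmetrization in bounds for concentration functions (see Esseen [5]). Our contribution is the inequality of Lemma 2, which we have not seen elsewhere, and the resulting proof.

Chapters II and III describe the game and the rule. Chapter IV proves the inequality. Chapter V proves Šubert's theorem (Theorem 1) and two by-products under the same moment assumption. These are a rate of convergence for nonincreasing $p_n$ (Theorem 2), and almost sure convergence for $p_n=(n+1)^{-q}$, $0<q<1$ (Theorem 3). Chapter VI comments on the method.

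## Chapter II. PREREQUISITES

### A. Notation

For $x=(x^{(1)},\dots,x^{(m)})\in R^m$, write

$$\min x=\min_i x^{(i)},\qquad x^{(ij)}=x^{(i)}-x^{(j)}.$$

The positive part of a number $u$ is $u^+$, and $I\{\cdot\}$ is the indicator of an event.

### B. The Generic Game

Nature's strategies form an arbitrary set $\Theta$, and the player's form the set $A=\{1,\dots,m\}$. The loss at $(\vartheta,i)$ is a random variable $W(\vartheta,i)$ with mean $w(\vartheta,i)$. We make one assumption about the losses.

**Assumption $(\mathcal W;2)$.** There is a finite $C_0\ge0$ such that $E|W(\vartheta,i)|^2\le C_0^2$ for all $\vartheta\in\Theta$ and $i\in A$.

This is implied by the uniform bound on moments of order $r\ge3$ assumed in [9].

For a finitely supported probability measure $\tau$ on $\Theta$, the *minimum functional* is

$$\varphi(\tau)=\min_{i\in A}\int w(\vartheta,i)\,d\tau(\vartheta).$$

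We need one elementary fact about minima.

**Lemma 1.** *Let $x,y\in R^m$, and let $a$ be an index with $x^{(a)}=\min x$. Then*

$$0\le y^{(a)}-\big[\min(x+y)-\min x\big]\le\sum_{i<j}\big(|y^{(ij)}|-|x^{(ij)}|\big)^+ . \tag{2.1}$$

**Proof.** The middle expression equals $(x+y)^{(a)}-\min(x+y)$, so it is nonnegative. If $b$ minimizes $x+y$, it also equals $y^{(ab)}+x^{(ab)}=y^{(ab)}-|x^{(ab)}|$. This is zero if $a=b$, and otherwise it is at most the term of the sum belonging to the pair $\{a,b\}$. ∎

### C. The Sequential Game

Nature fixes a sequence $\underline\vartheta=(\vartheta_1,\vartheta_2,\dots)$. The losses form independent random vectors $W_1,W_2,\dots$, where $W_k^{(i)}$ is distributed as $W(\vartheta_k,i)$. The components of one vector may be dependent. Following [9], we include a dummy play with $W_0=0$.

Let $\tau_n$ be the empirical distribution of $\vartheta_1,\dots,\vartheta_n$, and let $\Psi_k$ be the strategy used at play $k$. The quantity to be estimated is

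$$R_n=\sum_{k=1}^nW_k^{(\Psi_k)}-n\varphi(\tau_n)=\sum_{k=1}^nW_k^{(\Psi_k)}-\min_{i}\sum_{k=1}^n w(\vartheta_k,i). \tag{2.2}$$

## Chapter III. THE STRATEGIC RULE

Fix numbers $p_k\in(0,1]$, $k=0,1,\dots$. Let $U_k$ equal 1 with probability $p_k$ and 0 otherwise, and let $V_k$ be uniform on $A$. All the $U_k$, $V_k$ and $W_k$ are mutually independent. Define the shifted losses, their estimates, and the accumulated estimates by

$$G_k^{(i)}=c+W_k^{(i)},\qquad Y_k^{(i)}=\frac m{p_k}\,G_k^{(i)}\,I\{U_k=1,\ V_k=i\},\qquad L_k=\sum_{l=0}^kY_l, \tag{3.1}$$

with $L_{-1}=0$. Here $c$ is any real constant. The rule is

$$\Psi_k=\begin{cases}V_k&\text{if }U_k=1\quad\text{(test play)},\\ \text{an index minimizing }L_{k-1}&\text{if }U_k=0\quad\text{(active play)}.\end{cases} \tag{$*$}$$

Ties may be broken in any measurable way, with or without randomization. Šubert takes $c=1$ and, at an active play, draws $\Psi_k$ from a distribution on the minimizing indices. His rule is therefore a case of $(*)$.

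## Chapter IV. SOME AUXILIARY RESULTS

We first record the moments of the estimates under $(\mathcal W;2)$. Put

$$K=|c|+C_0,\qquad a_n=\sum_{k=0}^np_k,\qquad b_n=\Big(m\sum_{k=0}^np_k^{-1}\Big)^{1/2}.$$

The factor multiplying $G_k^{(i)}$ in (3.1) is nonnegative and independent of $W_k$. It has mean 1 and second moment $m/p_k$. Hence

$$E\{Y_k\mid W_k\}=G_k,\qquad E|Y_k^{(i)}|=E|G_k^{(i)}|\le K, \tag{4.1}$$

$$E|Y_k^{(i)}-G_k^{(i)}|^2\le E|Y_k^{(i)}|^2\le mK^2/p_k. \tag{4.2}$$

The vectors $Y_k$ are independent, so variances add and

$$E|L_n^{(i)}-EL_n^{(i)}|\le Kb_n. \tag{4.3}$$

The next lemma will control the right-hand side of (2.1). It makes no assumption about the means of the summands.

**Lemma 2.** *Let $\xi_0,\dots,\xi_n$ be independent, integrable real random variables with $P\{\xi_k\ne0\}\le p_k\le1$. Put $X_{-1}=0$ and $X_k=\xi_0+\dots+\xi_k$. Then*

$$\sum_{k=0}^n(1-p_k)\,E\big(|\xi_k|-|X_{k-1}|\big)^+\le E|X_n-EX_n|. \tag{4.4}$$

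**Proof.** Let $\mu$ be the measure $dt/(\pi t^2)$ on the real line. A change of scale in the integral quoted in Chapter I gives

$$|x|=\int(1-\cos tx)\,d\mu(t). \tag{4.5}$$

Consequently

$$(|y|-|x|)^+=\tfrac12|x+y|+\tfrac12|x-y|-|x|=\int\cos tx\,(1-\cos ty)\,d\mu(t). \tag{4.6}$$

Let $f_k$ be the characteristic function of $\xi_k$. Put $g_k=|f_0f_1\cdots f_k|$ and $g_{-1}=1$, so that $E\cos tX_{k-1}\le g_{k-1}(t)$.

Take $x=X_{k-1}$ and $y=\xi_k$ in (4.6). The integrand is bounded in absolute value by $1-\cos t\xi_k$, whose integral $|\xi_k|$ has finite mean. Fubini's theorem and independence therefore give

$$E\big(|\xi_k|-|X_{k-1}|\big)^+\le\int g_{k-1}(t)\,E(1-\cos t\xi_k)\,d\mu(t). \tag{4.7}$$

Let $\xi_k'$ be an independent copy of $\xi_k$. Then

$$(1-\cos t\xi_k)\,I\{\xi_k'=0\}+(1-\cos t\xi_k')\,I\{\xi_k=0\}\le1-\cos t(\xi_k-\xi_k'),$$

since equality holds if either variable vanishes, and otherwise the left side is zero. Taking expectations,

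$$2(1-p_k)\,E(1-\cos t\xi_k)\le1-|f_k(t)|^2\le2\big(1-|f_k(t)|\big). \tag{4.8}$$

By (4.7) and (4.8), the $k$-th term of (4.4) is at most $\int(g_{k-1}-g_k)\,d\mu$. These integrands are nonnegative and telescope, so the whole sum is at most $\int(1-g_n)\,d\mu$.

Finally, a translation does not change the modulus of a characteristic function. Hence $g_n(t)\ge E\cos t(X_n-EX_n)$, and (4.5) with Tonelli's theorem gives $\int(1-g_n)\,d\mu\le E|X_n-EX_n|$. ∎

## Chapter V. MAIN THEOREMS

**Theorem 1.** *Let $(\mathcal W;2)$ hold, and let the player use the rule $(*)$. Then, for every sequence $\underline\vartheta$ and every $n\ge1$,*

$$E|R_n|\le2m^2K\,(a_n+b_n). \tag{5.1}$$

*In particular, if $p_n\to0$ and $np_n\to\infty$, then*

$$\frac1n\sum_{k=1}^nW_k^{(\Psi_k)}-\varphi(\tau_n)\longrightarrow0 \tag{5.2}$$

*in mean and in probability, uniformly in $\underline\vartheta$.*

The case $c=1$ contains Theorem 1 of [9].

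**Proof.** Sums over $k$ run from $0$ to $n$. Put

$$B_k=\sum_{i<j}\big(|Y_k^{(ij)}|-|L_{k-1}^{(ij)}|\big)^+ .$$

For each pair $i<j$, apply Lemma 2 to $\xi_k=Y_k^{(ij)}$, which vanishes unless $U_k=1$. By (4.3), the right side of (4.4) is at most $2Kb_n$. By (4.1), removing the factors $1-p_k$ increases the left side by at most $\sum_kp_kE|\xi_k|\le2Ka_n$. Summing over the pairs gives

$$\sum_kEB_k\le m(m-1)K\,(a_n+b_n). \tag{5.3}$$

Let $J_k$ be the smallest index minimizing $L_{k-1}$. It is determined by the variables $(U_l,V_l,W_l)$, $l<k$. The shift $c$ cancels in (2.2), so $R_n=\sum_kG_k^{(\Psi_k)}-\min EL_n$. Thus $R_n=T_1+T_2+T_3+T_4$, where

$$T_1=\sum_k\big(G_k^{(\Psi_k)}-G_k^{(J_k)}\big),\qquad T_2=\sum_k\big(G_k^{(J_k)}-Y_k^{(J_k)}\big),$$

$$T_3=\sum_kY_k^{(J_k)}-\min L_n,\qquad T_4=\min L_n-\min EL_n.$$

*The term $T_1$.* Only tests and ties contribute. The absolute value of the $k$-th summand is at most

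$$U_k\big(|G_k^{(V_k)}|+|G_k^{(J_k)}|\big)+\sum_{i<j}|G_k^{(ij)}|\,I\{L_{k-1}^{(ij)}=0\}.$$

The first part has mean at most $2Kp_k$, by independence. For the second, (4.1) gives $E|G_k^{(ij)}|\le E|Y_k^{(ij)}|$, and $(G_k,Y_k)$ is independent of $L_{k-1}$. So replacing $G_k$ by $Y_k$ does not decrease the mean, and the resulting sum is at most $B_k$. Hence $E|T_1|\le2Ka_n+\sum_kEB_k$.

*The term $T_2$.* Given $(U_l,V_l,W_l)$, $l<k$, the $k$-th summand has mean zero and second moment at most $mK^2/p_k$, by (4.1) and (4.2). The summands are therefore orthogonal, and $E|T_2|\le Kb_n$.

*The term $T_3$.* Apply Lemma 1 with $x=L_{k-1}$, $y=Y_k$ and $a=J_k$, and sum over $k$. This gives $0\le T_3\le\sum_kB_k$.

*The term $T_4$.* Since $|T_4|\le\sum_i|L_n^{(i)}-EL_n^{(i)}|$, inequality (4.3) gives $E|T_4|\le mKb_n$.

Adding the four bounds and using (5.3), we obtain

$$E|R_n|\le2m(m-1)K(a_n+b_n)+2Ka_n+(m+1)Kb_n\le2m^2K(a_n+b_n),$$

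which is (5.1).

If $p_n\to0$, then $a_n=o(n)$. If $np_n\to\infty$, then $p_k^{-1}=o(k)$ and so $b_n=o(n)$. The bound (5.1) does not depend on $\underline\vartheta$, so (5.2) holds uniformly in mean, and by Markov's inequality uniformly in probability. ∎

The proof of Šubert's theorem is now complete. We add two consequences of (5.1).

**Theorem 2.** *Let $(\mathcal W;2)$ hold, and let the player use $(*)$ with nonincreasing $p_n$. Then, uniformly in $\underline\vartheta$,*

$$\frac{E|R_n|}{n}=O\Big(\frac1n\sum_{k=1}^np_k+(np_n)^{-1/2}\Big). \tag{5.4}$$

**Proof.** In (5.1) we have $b_n^2\le2mn/p_n$ and $p_0/n\le(np_n)^{-1/2}$. ∎

This implies the rates in Theorems 2 and 3 of [9]. Indeed, if $np_n\uparrow\infty$ and $0<\beta\le\frac12$, then $(np_n)^{-1/2}\le n^{-1}\sum_{k=1}^n(kp_k)^{-\beta}$ as soon as $np_n\ge1$. The choice $p_n=(n+1)^{-1/3}$ gives the rate $n^{-1/3}$. For arbitrary sequences $\underline\vartheta$, Šubert obtains that rate for bounded losses, and $n^{-1/4}$ under a third-moment bound.

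Šubert asked whether the convergence in (5.2) holds almost surely. It does when the test probabilities decay like a power.

**Theorem 3.** *Let $(\mathcal W;2)$ hold, and let the player use $(*)$ with $p_n=(n+1)^{-q}$, $0<q<1$. Then, for every $\epsilon>0$,*

$$\lim_{N\to\infty}\ \sup_{\underline\vartheta}\ P\Big\{\sup_{n\ge N}|R_n|/n>\epsilon\Big\}=0. \tag{5.5}$$

**Proof.** All constants below are independent of $\underline\vartheta$. By Theorem 2, $E|R_n|/n=O(n^{-\delta})$ with $\delta=\min\{q,(1-q)/2\}$. Choose an integer $s\ge2/\delta$ and put $n_j=j^s$. Then $E|R_{n_j}|/n_j=O(j^{-2})$.

By (2.2), $|R_k-R_{k-1}|\le C_0+\sum_i|W_k^{(i)}|$, which has $L^2$-norm at most $(m+1)C_0$. Let

$$H_j=\sum_{n_j<k\le n_{j+1}}|R_k-R_{k-1}|.$$

Since $n_{j+1}-n_j=O(n_j/j)$, Minkowski's inequality gives $E(H_j/n_j)^2=O(j^{-2})$.

For $n_j\le n\le n_{j+1}$ we have $|R_n|/n\le(|R_{n_j}|+H_j)/n_j$. By Markov's inequality, this bound exceeds $\epsilon$ with probability $O(j^{-2})$. These probabilities are summable, and (5.5) follows. ∎

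## Chapter VI. CONCLUDING REMARKS

In [9], the nonnegativity of the mean losses and the shift $c=1$ keep the variances away from zero, as normal approximation requires. Lemma 2 needs no such bound, because both sides of (4.4) scale in the same way with the summands. This is why the sign assumption disappears and $c=0$ is allowed.

The two lemmas also shorten the analysis of sampled fictitious play in [8]. Let $\ell_1,\dots,\ell_n\in[-1,1]^m$ be fixed loss vectors. Retain each one independently with probability $\alpha\in(0,1)$. Put $Y_k=\ell_k/\alpha$ if it is retained and $Y_k=0$ otherwise, with $Y_0=0$, and define $L_k$, $J_k$ and $B_k$ as before. Then $EY_k^{(J_k)}=E\ell_k^{(J_k)}$, $E\min L_n\le\min EL_n$, and $\operatorname{Var}L_n^{(ij)}\le4n(1-\alpha)/\alpha$. Lemmas 1 and 2 give

$$E\sum_{k=1}^n\ell_k^{(J_k)}-\min\sum_{k=1}^n\ell_k\le\sum_{k=1}^nEB_k\le m(m-1)\sqrt{\frac n{\alpha(1-\alpha)}}.$$

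The same calculation applies when ties are broken by independent randomization. The corresponding bound in [8, Corollary 4.4.2], for $\alpha=\frac12$, has order $m^2\sqrt{n\log\log n}$.

Nature's commitment to her sequence is essential. It makes the $Y_k$ independent, so that their characteristic functions multiply. An example due to Cover, reported in [9, Chapter VI], shows that the rule fails against an opponent who reacts to the player's moves.

We have not tried to optimize the dependence on $m$. Nor do we claim almost sure convergence for every sequence $p_n$ admitted in Theorem 1.
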